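# The Largest Possible Gain from Directing a Covariance Estimate

Claude

*Autonomous unpublished manuscript*

We study how much can be gained by letting a mean–variance objective influence the estimation of an $M\times M$ Gaussian covariance matrix. Kao and Van Roy (2014) showed that directed PCA can improve on one conventional estimator by an amount linear in $M$, assuming that the sample covariance matrix equals the true one. We compare the best conventional estimator, given $kN$ samples, with the best directed method, given $N$ samples, by the ratio of their worst-case regrets over a known model class. We construct one-factor classes on which this ratio is at least of order $M/(k\log(eM/k))$, provided that $M/k$ and $N/\log(eM/k)$ exceed absolute constants. We then prove that, for $4\le k\le M$, this order cannot be exceeded on any class whose eigenvalues lie in a fixed compact interval of positive numbers. At equal sample sizes, and with no restriction on the class, the ratio is at most $M$.

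*Subject classifications:* covariance matrix estimation; factor models; portfolio management; minimax regret.

## 1. Introduction

A portfolio is often chosen in two stages. A covariance matrix is estimated from data, and the estimate is then combined with a vector of expected returns in a quadratic program. We call the estimator *conventional* if it does not see that vector, and we call a method *directed* if it may use the vector throughout. This paper asks how much better a directed method can be.

The question comes from Kao and Van Roy (2014), who introduced directed PCA. They proved that its payoff advantage over a trace-penalized likelihood estimate can grow linearly with the dimension $M$, both as a difference and as a ratio. Their analysis assumes that the sample covariance matrix equals the true one. Under that assumption the sample covariance matrix, which is a conventional estimate, is already optimal. Their results therefore leave open whether a large gain is possible against *every* conventional estimator when the samples are random, and how large such a gain can be.

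We answer both questions in terms of worst-case regret. Suppose the conventional estimator is given $k$ times as many samples as the directed method, and let
$$\Phi(M,k)=\frac{M}{k\log(eM/k)}.$$
Our first theorem gives a class of one-factor models, with eigenvalues in $[1,3/2]$, on which directing reduces regret by a factor of order $\Phi(M,k)$. It requires that $k$ be at most a small constant times $M$ and that the directed method have at least a constant times $\log(eM/k)$ samples.

Our second theorem shows that this is the limit for classes with eigenvalues in a fixed interval $[1,\chi]$, whenever $4\le k\le M$. It converts an arbitrary directed method into a conventional estimator whose regret is larger by a factor $O(\Phi(M,k))$. With a fourfold allowance of data, the largest possible gain on such classes is therefore exactly of order $M/\log M$.

Three lines of earlier work bear on these results: comparisons of integrated and two-stage methods, covariance estimation for portfolios, and plug-in estimation.

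Hu et al. (2022) and Elmachtoub et al. (2023) identify well-specified settings in which estimating and then optimizing beats fitting a model by in-sample decision quality. Cameron et al. (2022) obtain gaps in the other direction that grow with dimension, caused by a first stage whose point predictions ignore correlations. These works compare particular procedures. Here the model is well specified, its estimated parameter determines the whole distribution, and both sides of the comparison are optimized.

Goldberg et al. (2022) and Gurdogan and Shkolnik (2024) use the objective vector to correct sample eigenvectors, with large gains over PCA. Donoho and Ghorbani (2018) find the asymptotically best rotation-equivariant estimate for serving many objectives at once in a spiked model. Their worst objective may depend on the sample. Ours is fixed before the sample is drawn, which favors the conventional estimator.

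The closest precedent for our formulation is Bickel and Ritov (2003), who ask when one nonparametric estimate can be plugged into many functionals without loss of rate. We are not aware of earlier work that determines the worst-case price of this requirement for covariance matrices.

Several of our tools are borrowed. The example combines list decoding of random codes (Elias 1957) with the second-moment calculation for spiked covariances (see Berthet and Rigollet 2013). The conversion uses metric medians (Nemirovski and Yudin 1983, Hsu and Sabato 2016) and randomized range finding (Halko et al. 2011). It also uses the logarithmic gain from taking the best of many random directions, as in Brieden et al. (2001).

Section 2 sets up the comparison, §3 gives the example, and §4 gives the conversion. Section 5 combines them and returns to directed PCA, and §6 concludes. Proofs are in the appendix.

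## 2. Problem Formulation

A decision $u\in\mathbb R^M$ earns $c^Tu-(u^Tx)^2$, where $c$ is known and $x\sim\mathcal N(0,\Sigma_*)$. Write $\Theta=\Sigma_*^{-1}$ and $u=w/2$. The expected payoff is maximized at $w=\Theta c$, and the shortfall of any other $w$ is one quarter of
$$\ell(w;c)=(w-\Theta c)^T\Sigma_*(w-\Theta c).$$
We call $\ell$ the regret.

The matrix $\Sigma_*$ belongs to a known class $\mathcal C$ of positive definite matrices. We observe a set $\mathcal X$ of independent samples from $\mathcal N(0,\Sigma_*)$, with sample covariance matrix $\Sigma_{\rm SAM}$.

A *directed method* is any measurable map $w(\mathcal X,c)$. A *conventional estimator* computes a positive semidefinite matrix $P(\mathcal X)$, the inverse of its covariance estimate, and decides $w=Pc$. A singular $P$ represents infinite estimated variance. If $\mathcal C$ is bounded, adding a small multiple of $I$ makes $P$ invertible at arbitrarily small cost. Both kinds of method may be randomized, although by convexity this never helps.

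With $N$ samples, the two minimax regrets are
$$R_{\rm dir}(N)=\inf_{w}\sup_{\Sigma_*\in\mathcal C,\ |c|=1}\mathrm E\,\ell(w(\mathcal X,c);c),$$
$$R_{\rm con}(N)=\inf_{P}\sup_{\Sigma_*\in\mathcal C,\ |c|=1}\mathrm E\,\ell(P(\mathcal X)c;c).$$

Under a fixed prior, the posterior mean of $\Sigma_*$ is an optimal estimate for every $c$. This does not make the two regrets equal, because the least favorable prior can change with $c$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural, $k$ is a positive integer, and $C$ denotes an absolute constant that may change between occurrences. We have not tried to optimize constants.

## 3. Estimation Algorithms: One-Factor Case

### 3.1. The Model Class

Suppose $k\le 2^{-18}M$. Let $L=\log(eM/k)$ and $\Phi=\Phi(M,k)$, and suppose $N\ge1024L$. Set
$$\theta=16\sqrt{L/N}\le\tfrac12,\qquad T=kN\theta^2=256kL,\qquad n=\lceil 2Me^{T}\rceil,\qquad \delta=64/\sqrt\Phi .$$
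Draw loading vectors $a_1,\dots,a_n$ independently and uniformly from $\{\pm M^{-1/2}\}^M$, fix them, and let
$$\mathcal C=\{I\}\cup\{I+\theta a_ia_i^T:1\le i\le n\}.\tag{1}$$

There are too many candidate loadings for $kN$ samples to single one out. However, a loading matters for the objective $c$ only if it is correlated with $c$, and every $c$ is correlated with few candidates.

### 3.2. Estimating from a Shortlist

This suggests using the objective to make a shortlist and the data to choose from it.

**Algorithm 1** (Shortlist Estimate)

*Input:* $\mathcal X$ and a unit vector $c$.

1. Form $\mathcal S=\{i:|a_i^Tc|\ge\delta\}$.
2. If some $i\in\mathcal S$ has $a_i^T\Sigma_{\rm SAM}a_i>1+5\theta/8$, take the first such $i$ and set $\hat\Sigma=I+\theta a_ia_i^T$. Otherwise set $\hat\Sigma=I$.
3. Return $w=\hat\Sigma^{-1}c$.

**Theorem 1.** *Let $k\le2^{-18}M$ and $N\ge1024\log(eM/k)$. With probability at least $1/2$ over the loadings, the class (1) satisfies*
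$$R_{\rm dir}(N)\le\frac{2^{13}\,\theta^2}{\Phi(M,k)},\qquad R_{\rm con}(kN)\ge\frac{\theta^2}{68}.$$
*Algorithm 1 achieves the first bound. The second holds even if $P$ may be an arbitrary square matrix.*

Ignoring the data and using $P=I$ has regret at most $\theta^2$. On this class, then, no conventional estimator improves on ignoring the data by more than a constant factor.

Two choices of parameters illustrate the result. In both we take $N=\lceil1024L\rceil$, so that $\theta$ is close to $1/2$.

- With $k$ constant, Algorithm 1 has regret $O(\log M/M)$ from $O(\log M)$ samples, while conventional regret is bounded away from zero.
- Fix a small $\varepsilon$, let $M$ be large, and take $k$ of order $\varepsilon M/\log(1/\varepsilon)$. Algorithm 1 then has regret $O(\varepsilon)$ from $O(\log(1/\varepsilon))$ samples. Conventional regret stays above an absolute constant with $\Omega(\varepsilon M)$ samples.

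## 4. Estimation Algorithms: General Case

We now start from an arbitrary directed method and build a conventional estimator by running it on artificial objectives. We extend the method to all vectors by $w(\mathcal X,tc)=t\,w(\mathcal X,c)$ for $t\ge0$.

### 4.1. Coordinate Objectives

The simplest construction collects the decisions $w(\mathcal X,e_1),\dots,w(\mathcal X,e_M)$ as the columns of a matrix $W$ and returns $(WW^T)^{1/2}$.

**Proposition 1.** *For every class $\mathcal C$ and every $N$, we have $R_{\rm con}(N)\le M\,R_{\rm dir}(N)$.*

The factor $M$ arises because the errors in the columns may all point the same way.

### 4.2. Finding and Repairing the Errors

Let $P_0=(W+W^T)/2$ and $D=\Theta-P_0$. The Frobenius norm of $D$ is controlled, so $D$ has few large eigenvalues.

Running the directed method on a Gaussian objective $g$ gives a noisy value of $Dg$. Among many such objectives, one will be unusually well aligned with any given direction $x$, and its answer will be close to a multiple of $Dx$. The answers therefore locate the important part of the range of $D$. Since $D$ is symmetric, this subspace also contains the objectives on which $P_0$ fails, and we can run the directed method on those.

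**Algorithm 2** (Conversion with Four Batches)

*Input:* a directed method $w$ and independent batches $\mathcal X_1,\dots,\mathcal X_4$ of $N$ samples each.

1. Compute $P_0$ from $\mathcal X_1$.
2. Draw $\lceil\sqrt{eM}\rceil$ standard Gaussian vectors $g$, and let $\Pi$ project onto the span of the vectors $w(\mathcal X_2,g)-P_0g$. Repeat with $\mathcal X_3$ and new Gaussian vectors to obtain $\Pi'$.
3. Using $\mathcal X_4$, evaluate $w-P_0$ on orthonormal bases of the two subspaces. This gives estimates $B$ of $D\Pi$ and $B'$ of $D\Pi'$.
4. Set $G=B^T+(I-\Pi)B'$. Return $P_0+(G+G^T)/2$ with its negative eigenvalues replaced by zero.

Algorithm 2 calls the directed method $M+O(\sqrt M)$ times. For larger $k$ we use exponentially many Gaussian objectives, and the span of their answers can be the whole space. The appendix extracts a small subspace by feeding the answers back in as objectives. That version is not computationally efficient.

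**Theorem 2.** *Suppose every matrix in $\mathcal C$ has its eigenvalues in $[1,\chi]$. For every $N$ and every $4\le k\le M$,*
$$R_{\rm con}(kN)\le C\,\chi\log^2(e\chi)\,\Phi(M,k)\,R_{\rm dir}(N).$$

The lower endpoint $1$ is only a choice of units. The class need not be convex, finite or of factor form.

## 5. Analysis

The two theorems match, because the class (1) has eigenvalues in $[1,3/2]$.

**Corollary 1.** *Let $\chi\ge3/2$, $4\le k\le2^{-18}M$ and $N\ge1024\log(eM/k)$. Let $\Gamma$ be the least number such that $R_{\rm con}(kN)\le\Gamma R_{\rm dir}(N)$ for all classes with eigenvalues in $[1,\chi]$. Then*
$$2^{-20}\,\Phi(M,k)\le\Gamma\le C\chi\log^2(e\chi)\,\Phi(M,k).$$

The lower bound on $R_{\rm con}$ uses only two kinds of instance. In one, $c$ is the factor loading, and in the other there is no factor. These parallel the aligned and orthogonal cases of Kao and Van Roy (2014). Each kind is easy by itself, and the difficulty is that one estimator must serve both.

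Directed PCA does not collect this gain. Call a method *rotation-equivariant* if $w(O\mathcal X,Oc)=Ow(\mathcal X,c)$ for every orthogonal $O$. The uniform-residual version of directed PCA has this property, whether its parameters are fixed or cross-validated.

**Proposition 2.** *In the setting of Theorem 1, every rotation-equivariant directed method with $kN$ samples has worst-case regret at least $\theta^2/21$ on the class (1).*

On this class, Algorithm 1 therefore also improves on uniform-residual directed PCA by a factor of order $\Phi(M,k)$. The gain requires using the objective together with knowledge of which loadings are possible.

## 6. Conclusion

For well-conditioned classes, and in the parameter range of Corollary 1, the largest gain from directing is of order $M/(k\log(eM/k))$. One factor suffices to attain it.

Two cases remain open. At equal sample sizes, Theorem 1 and Proposition 1 place the largest gain between orders $M/\log M$ and $M$, and we have not determined where it lies. We also do not know whether Theorem 2 holds with a constant independent of $\chi$. This matters when factor variances grow with the dimension, a case in which Proposition 1 still applies.

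## Appendix A. Proofs

### A.1. The One-Factor Class

Let $\beta=\theta/(1+\theta)\ge2\theta/3$, so that $(I+\theta aa^T)^{-1}=I-\beta aa^T$ for a unit vector $a$.

The function $k\log(eM/k)$ is nondecreasing on $[1,M]$, so $T\ge256\log(eM)$. Also, $M\ge2^{18}k$ implies $\Phi\ge2^{14}$. Hence
$$\log(2n)\le2T=\delta^2M/8,\qquad T\le M/64.\tag{A1}$$

**Lemma 1.** *Let $\rho_{ij}=a_i^Ta_j$. With probability at least $1/2$, all of the following hold:*

*(a) $|\rho_{ij}|\le1/2$ whenever $i\ne j$.*

*(b) For every unit vector $c$, fewer than $4/\delta^2$ indices satisfy $|a_i^Tc|\ge\delta$.*

*(c) $n^{-2}\sum_{i,j}\rho_{ij}^2e^{T\rho_{ij}^2}\le20/M$.*

*Proof.* We use the standard fact that a weighted sum $Y$ of independent random signs, with variance $\sigma^2$, satisfies $\mathrm Ee^{Y^2/(4\sigma^2)}\le\sqrt2$.

By Hoeffding's inequality and (A1), property (a) fails with probability at most $n^2e^{-M/8}\le e^{-M/16}$.

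Let $m=\lceil4/\delta^2\rceil$. If (b) fails, some signed sum $S$ of $m$ loadings with distinct indices has $|S|\ge m\delta$. For fixed indices and signs, the coordinates of $S$ are independent with variance $m/M$, so $\mathrm Ee^{M|S|^2/(4m)}\le2^{M/2}$. By Markov's inequality and (A1), property (b) fails with probability at most
$$(2n)^m\,2^{M/2}e^{-m\delta^2M/4}\le2^{M/2}e^{-m\delta^2M/8}\le(2/e)^{M/2}.$$

For $i\ne j$, the inequalities $\rho^2\le\frac{8}{eM}e^{M\rho^2/8}$ and $T\le M/8$ give
$$\mathrm E\,\rho_{ij}^2e^{T\rho_{ij}^2}\le\frac{8\sqrt2}{eM}.$$
The diagonal terms contribute $e^T/n\le1/(2M)$ to the quantity in (c). Its mean is thus below $5/M$, and (c) fails with probability at most $1/4$.

The three failure probabilities sum to less than $1/2$. □

**Theorem 1.** *With probability at least $1/2$, the class (1) has $R_{\rm dir}(N)\le2^{13}\theta^2/\Phi$ and $R_{\rm con}(kN)\ge\theta^2/68$.*

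*Proof.* Fix loadings that satisfy Lemma 1.

*The directed bound.* Fix $\Sigma_*\in\mathcal C$ and a unit vector $c$. Let $\mathcal E$ be the event that
$$|a_i^T(\Sigma_{\rm SAM}-\Sigma_*)a_i|<3\theta/8\quad\text{for all }i\in\mathcal S.$$
A chi-squared variable $Y$ with $N$ degrees of freedom satisfies $\Pr(|Y/N-1|\ge t)\le2e^{-Nt^2/8}$ for $0<t<1$ (Wainwright 2019, Chapter 2). Take $t=\theta/4$. Since $a_i^T\Sigma_*a_i\le3/2$, property (b) gives
$$\Pr(\mathcal E^c)\le\frac8{\delta^2}e^{-2L}\le\frac{8}{\delta^2\Phi^2}\le\delta^2 .$$

The variance $a_i^T\Sigma_*a_i$ equals $1+\theta$ if $a_i$ is the true loading. By (a), it is otherwise at most $1+\theta/4$. On $\mathcal E$, Algorithm 1 therefore recovers $\Sigma_*$ exactly, unless there is a true loading $a$ that is not on the shortlist. In that case $\hat\Sigma=I$, and the regret is
$$(1+\theta)\beta^2(a^Tc)^2\le\theta^2\delta^2.$$

On $\mathcal E^c$ we still have $\|\hat\Sigma^{-1}-\Theta\|\le\beta$, so the regret is at most $(1+\theta)\beta^2\le\theta^2$. The expected regret is thus at most $2\theta^2\delta^2=2^{13}\theta^2/\Phi$.

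*The conventional bound.* Let $P$ be any matrix computed from $kN$ samples, with finite worst-case regret $R$, and put $Z=P-I$. Let $\mathrm E_0$ and $\mathrm E_i$ denote expectation under $I$ and $I+\theta a_ia_i^T$. Let $\Lambda_i$ be the likelihood ratio of the second model to the first.

Under $\Sigma_*=I$, summing the regrets over $c=e_1,\dots,e_M$ gives
$$\mathrm E_0\|Z\|_F^2\le MR.\tag{A2}$$
Under the $i$th model with $c=a_i$, we have $\mathrm E_i|Za_i+\beta a_i|^2\le R$. Hence $-\mathrm E_i[a_i^TZa_i]\ge\beta-\sqrt R$. Averaging over $i$ yields
$$-\mathrm E_0\operatorname{tr}(ZQ)\ge\beta-\sqrt R,\qquad Q=\frac1n\sum_i\Lambda_ia_ia_i^T.\tag{A3}$$

For one sample $x$, the likelihood ratio is $(1+\theta)^{-1/2}e^{\beta(a_i^Tx)^2/2}$. A Gaussian integral gives
$$\mathrm E_0\Lambda_i\Lambda_j=\Big[(1+\theta)^{2}\big((1-\beta)^2-\beta^2\rho_{ij}^2\big)\Big]^{-kN/2}=(1-\theta^2\rho_{ij}^2)^{-kN/2}\le e^{T\rho_{ij}^2},$$
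where the last step uses $\theta^2\le1/4$. By (c), $\mathrm E_0\|Q\|_F^2\le20/M$.

Applying the Cauchy–Schwarz inequality and (A2) to (A3), we get $\beta-\sqrt R\le\sqrt{20R}$. Thus $R\ge\beta^2/30\ge\theta^2/68$. □

### A.2. The Conversion

**Proposition 1.** *For every class, $R_{\rm con}(N)\le MR_{\rm dir}(N)$.*

*Proof.* For any matrix $W$,
$$\sum_i\ell(We_i;e_i)=\operatorname{tr}(\Sigma_*WW^T)-2\operatorname{tr}W+\operatorname{tr}\Theta.$$
Replacing $W$ by $P=(WW^T)^{1/2}$ preserves the first term, and $\operatorname{tr}P\ge\operatorname{tr}W$. So for every unit vector $c$,
$$\ell(Pc;c)\le\operatorname{tr}\big((P-\Theta)\Sigma_*(P-\Theta)\big)\le\sum_i\ell(We_i;e_i).$$
Let the columns of $W$ be the decisions $w(\mathcal X,e_i)$, take expectations, and minimize over $w$. □

We now prepare for Theorem 2. Fix $r>R_{\rm dir}(N)$ and a directed method $w$ with worst-case regret at most $r$. Split the data into $k$ batches of $N$ samples. A batch is *fresh* if it has not yet been used.

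Let $q=1$ if $k<24$, and let $q=\lfloor(k-4)/5\rfloor\ge4$ otherwise. Put $\lambda=\log(eM/q)$ and $s=q\lambda$. Since $k/24\le q\le k$ and $M/s=e^{\lambda-1}/\lambda$, we have
$$s\le M,\qquad M/s\le24\,\Phi(M,k),\qquad e^{\lambda/2}\le2M/s.\tag{A4}$$

Use the first batch to compute $P_0=(W+W^T)/2$, and put $D=\Theta-P_0$. Since $\Sigma_*\succeq I$, we have $\mathrm E\|D\|_F^2\le rM$.

*We condition on the first batch until the proof of Theorem 2*, so $D$ is a fixed symmetric matrix. Define
$$F^2=\|D\|_F^2+rM,\qquad \tau=F/\sqrt s .$$
These quantities enter only the analysis. By (A4),
$$re^{\lambda/2}\le2\tau^2.\tag{A5}$$

The *answer* of a batch $\mathcal X$ to a query $x$ is $y=w(\mathcal X,x)-P_0x$. If $x$ is independent of that batch, then
$$\mathrm E\big[\,|y-Dx|^2\mid x\big]\le r|x|^2.\tag{A6}$$
Errors in different answers from one batch may be arbitrarily dependent.

A *list of length $m$* consists of $m$ independent standard Gaussian queries together with the answers of one fresh batch. We write $\|Y\|_{L^2}=(\mathrm E|Y|^2)^{1/2}$, and we break all ties measurably.

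**Lemma 2.** *Take a list of length $m$, where $2\le m\le e^M$. For each fixed $x$ there is a scalar multiple $v$ of one of its answers such that*
$$\mathrm E|v-Dx|^2\le34F^2|x|^2/\log m.$$

*Proof.* Assume $|x|=1$ and put $t=\log m$. Choose the query $g$ that maximizes $|g^Tx|$, and let $y$ be its answer. Write $g=\xi x+h$ with $h\perp x$. The choice depends only on components along $x$, so $h\sim\mathcal N(0,I-xx^T)$ is independent of $\xi$.

If $\xi^2\ge t$, set $v=y/\xi$. Then $v-Dx=(Dh+y-Dg)/\xi$, and (A6) gives
$$\mathrm E\big[|v-Dx|^2\mid\xi\big]\le\frac{2\|D\|_F^2+2r(\xi^2+M)}{\xi^2}\le\frac{2F^2}t+2r\le\frac{4F^2}t .$$

If $\xi^2<t$, set $v=0$, with squared error at most $F^2$. To bound the probability of this case, note that $(\sqrt t+1)^2/2\le2t/3+2$. A standard normal variable therefore has absolute value in $[\sqrt t,\sqrt t+1]$ with probability at least $m^{-2/3}/10$. It follows that
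$$\Pr(\xi^2<t)\le e^{-m^{1/3}/10}\le10m^{-1/3}\le30/t.$$
Adding the two cases proves the lemma. □

**Lemma 3.** *Let $q\ge4$, and let $\mathcal Z$ be a fixed set of at most $m$ unit vectors. From $q$ fresh batches one can compute vectors $\hat y_z$ such that*
$$\mathrm E\max_{z\in\mathcal Z}|\hat y_z-Dz|^2\le72\,r\,m^{2/q}.$$

*Proof.* Query $z$ in each batch. Among balls that are centered at an answer and contain more than half of the answers, take a smallest one. Let $\hat y_z$ be its center.

Suppose more than half of the answers lie within $t$ of $Dz$. Then the chosen ball has radius at most $2t$ and contains one of these answers, so $|\hat y_z-Dz|\le3t$. For $t^2\ge r$, independence of the batches and (A6) show that the supposition fails with probability at most $2^q(r/t^2)^{q/2}$.

By a union bound, for $b\ge1$ the maximum squared error exceeds $36rm^{2/q}b$ with probability at most $b^{-q/2}\le b^{-2}$. Integrating proves the claim. □

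Let $m_0=\lceil e^{\lambda/2}\rceil$. Let $d=0$ if $q=1$, and let $d=\lfloor s/8\rfloor$ otherwise.

**Lemma 4.** *From $2q+1$ fresh batches, or one if $q=1$, one can compute subspaces $V_0$ and $V_1$ of dimensions at most $m_0$ and $d$ such that, for each fixed $x$,*
$$\mathrm E\operatorname{dist}(Dx,V_0+V_1)^2\le C\tau^2|x|^2 .$$

*Proof.* Let $V_0$ be the span of the answers in a list of length $m_0$. Lemma 2 gives
$$\mathrm E\operatorname{dist}(Dx,V_0)^2\le68F^2|x|^2/\lambda=68\,q\,\tau^2|x|^2.\tag{A7}$$
This settles the case $q=1$, so assume $q\ge4$.

*Construction of $V_1$.* Take $q$ further lists, each of length $m_1=\lceil e^{s/8}\rceil$, and call them the long lists. Let $\mathcal Z$ consist of their nonzero answers, scaled to unit length.

Apply Lemma 3 to $\mathcal Z$ with the remaining $q$ batches, and let $\eta$ be the maximum error. We have $(qm_1)^{2/q}\le(2q)^{2/q}e^{\lambda/4}\le3e^{\lambda/2}$. By (A5),
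$$\mathrm E[\eta^2\mid\text{long lists}]\le C\tau^2.\tag{A8}$$

Let $V_1$ be a $d$-dimensional subspace that minimizes $\max_{z\in\mathcal Z}\operatorname{dist}(\hat y_z,V_1)$. The $(d+1)$st largest singular value of $D$ is at most $F/\sqrt{d+1}\le3\tau$. Comparison with the span of the top $d$ singular vectors shows that the minimum is at most $\eta+3\tau$. Consequently, every multiple $v$ of an answer in a long list satisfies
$$\operatorname{dist}(Dv,V_1)\le(2\eta+3\tau)|v|.\tag{A9}$$

*Approximation of $Dx$.* Let $H$ project onto the eigenvectors of $D$ whose eigenvalues exceed $33\tau$ in absolute value. Assume $|x|=1$ and set $x_0=x$. We define $x_1,\dots,x_q$ recursively, for the analysis only.

Given $x_{j-1}$, write $Hx_{j-1}=Dp_j$ with $|p_j|\le|x_{j-1}|/(33\tau)$. The vector $p_j$ depends only on the first $j-1$ long lists. Apply Lemma 2 to $p_j$ and the $j$th long list to obtain $v_j$, and set $x_j=Hx_{j-1}-v_j$. Then
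$$\mathrm E\big[|x_j|^2\mid x_{j-1}\big]\le\frac{34\cdot8}{33^2}|x_{j-1}|^2\le\tfrac14|x_{j-1}|^2 .$$
Hence $\|x_j\|_{L^2}\le2^{-j}$ and $\sum_j\|v_j\|_{L^2}\le3$.

Telescoping gives
$$x=\sum_{j=1}^q(I-H)x_{j-1}+\sum_{j=1}^qv_j+x_q .$$
Apply $D$, and use (A9) together with $\|D(I-H)\|\le33\tau$:
$$\operatorname{dist}(Dx,V_0+V_1)\le33\tau\sum_j|x_{j-1}|+(2\eta+3\tau)\sum_j|v_j|+\operatorname{dist}(Dx_q,V_0).$$

The first term has $L^2$ norm at most $66\tau$. The $v_j$ are functions of the long lists, so (A8) bounds the $L^2$ norm of the second by $C\tau$. Finally, $x_q$ is independent of $V_0$. By (A7), the third has $L^2$ norm at most $2^{-q}\sqrt{68q}\,\tau\le C\tau$. □

**Lemma 5.** *Fix subspaces $V_0$ and $V_1$ of dimensions at most $m_0$ and $d$, and let $\Pi$ project onto their sum. From $q+1$ fresh batches, or one if $q=1$, one can compute $B$ with $\mathrm E\|B-D\Pi\|^2\le C\tau^2$.*

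*Proof.* Let $V_2$ be the orthogonal complement of $V_1$ in $V_0+V_1$, so that $\dim V_2\le m_0$. Define $B$ on $V_2$ by querying an orthonormal basis in one batch. By (A5) and (A6), the expected squared Frobenius error on $V_2$ is at most $rm_0\le4\tau^2$.

If $V_1\ne\{0\}$, take a $1/2$-net of its unit sphere with at most $5^d$ points, and apply Lemma 3. The maximum error $\eta$ satisfies
$$\mathrm E\eta^2\le72r\,25^{d/q}\le72re^{\lambda/2}\le144\tau^2.$$
On $V_1$, let $B$ be a linear map minimizing $\max_z|Bz-\hat y_z|$ over the net. The restriction of $D$ is a candidate, so $|(B-D)z|\le2\eta$ on the net. The operator norm of $B-D$ on $V_1$ is therefore at most $4\eta$.

Set $B=0$ on $(V_0+V_1)^\perp$ and add the two error bounds. □

**Theorem 2.** *For eigenvalues in $[1,\chi]$ and $4\le k\le M$, we have $R_{\rm con}(kN)\le C\chi\log^2(e\chi)\,\Phi(M,k)\,R_{\rm dir}(N)$.*

*Proof.* Apply Lemma 4 twice, independently, and let $\Pi$ and $\Pi'$ project onto the two resulting sums. Apply Lemma 5 to each, using the same fresh batches for both, to obtain $B$ and $B'$. Including the first batch, this uses four batches if $q=1$ and $5q+4\le k$ batches otherwise.

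*A symmetric estimate.* With $G=B^T+(I-\Pi)B'$,
$$D-G=(I-\Pi)D(I-\Pi')+(D\Pi-B)^T+(I-\Pi)(D\Pi'-B').$$
By Lemma 5, the last two terms have expected squared operator norm at most $C\tau^2$.

For a fixed $x$, condition on $\Pi'$ and apply Lemma 4 to the vector $(I-\Pi')x$. This gives
$$\mathrm E|(I-\Pi)D(I-\Pi')x|^2\le C\tau^2|x|^2.$$
Conditioning on $\Pi$ instead gives the same bound for the transpose.

Let $P_1=P_0+(G+G^T)/2$. Then $\Theta-P_1$ is the symmetric part of $D-G$. We now average over the first batch. Since $\mathrm E\tau^2\le2rM/s$, (A4) gives
$$\|(P_1-\Theta)x\|_{L^2}\le\alpha|x|\quad\text{for every fixed }x,\qquad\alpha^2=Cr\,\Phi(M,k).\tag{A10}$$

*A positive semidefinite estimate.* Let $J$ project onto the eigenvectors of $P_1$ with negative eigenvalues, and let $P=(I-J)P_1$. Then
$$P-\Theta=(I-J)(P_1-\Theta)-J\Theta .$$
For $t\ge0$ we have $\|Je^{tP_1}\|\le1$, so $Je^{tP_1}e^{-t\Theta}\to0$ as $t\to\infty$. Integrating its derivative yields
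$$-J=\int_0^\infty Je^{tP_1}(P_1-\Theta)e^{-t\Theta}\,dt .$$

Apply this identity to $\Theta c$, where $|c|=1$. The vectors $e^{-t\Theta}\Theta c$ are deterministic, so Minkowski's inequality and (A10) give
$$\|J\Theta c\|_{L^2}\le\alpha\int_0^\infty\|\Theta e^{-t\Theta}\|\,dt\le\alpha(2+\log\chi).$$
The last step holds because the integrand is at most $1$ on $[0,1]$, at most $1/t$ on $[1,\chi]$, and at most $\chi^{-1}e^{-t/\chi}$ thereafter.

It follows that
$$\mathrm E\,\ell(Pc;c)\le\chi\,\|(P-\Theta)c\|_{L^2}^2\le\chi(3+\log\chi)^2\alpha^2.$$
The matrix $P$ was computed without $c$, and the bound holds for every $\Sigma_*\in\mathcal C$. Letting $r$ decrease to $R_{\rm dir}(N)$ completes the proof. □

### A.3. Rotation-Equivariant Methods

**Proposition 2.** *Every rotation-equivariant method with $kN$ samples has worst-case regret at least $\theta^2/21$ on the class (1).*

*Proof.* We use Assouad's argument. By equivariance, the expected regret at $\Sigma_*=I+\theta aa^T$ depends on the unit vectors $a$ and $c$ only through $a^Tc$. The worst case over (1) is therefore at least the average over
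$$c=e_1,\qquad a=(e_1+b)/\sqrt2,\qquad b\ \text{uniform on }\{0\}\times\{\pm(M-1)^{-1/2}\}^{M-1}.$$
For $i\ge2$, the $i$th coordinate of $\Theta c$ is $-\beta b_i/2$.

Flipping the sign of $b_i$ produces a vector $a'$ with $a^Ta'=1-1/(M-1)$. By (A1), the Kullback–Leibler divergence between the two laws of the data is
$$\tfrac12kN\beta\theta\big(1-(a^Ta')^2\big)\le\frac T{M-1}\le\frac1{32}.$$
By Pinsker's inequality, their total variation distance is at most $1/8$.

Any guess of the sign of $b_i$ is thus wrong with probability at least $7/16$. In particular, $w_ib_i\ge0$ with at least this probability, and that event contributes at least $\beta^2/(4(M-1))$ to $|w-\Theta c|^2$. Summing over $i$ and using $\Sigma_*\succeq I$ gives expected regret at least $7\beta^2/64\ge\theta^2/21$. □
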